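\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\II}{\mathbb I}
\newcommand{\TT}{\mathbb T}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{A Short Equilibrium Proof for Countable-State Zero-Sum Markov Games with Control, Stopping, and State-Dependent Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discrete-time zero-sum game on a countable state space in which both players control and may stop, the discount factor varies with the state, and the rewards may be unbounded. Under growth, drift, compactness and continuity conditions, Feng and Guo proved that the game has a value, that the value is the unique solution of a constrained Shapley equation in a weighted space, and that stationary controls and entrance times form a Nash equilibrium. We give a short proof of this theorem without a contraction argument. A solution is obtained as a supremum of subsolutions, and one identity then gives its uniqueness and the optimality of both strategies. The proof needs only a summability condition in place of the drift condition. A queueing example shows that this condition is strictly weaker.
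\end{abstract}

\section{Introduction}

When two opponents steer a system and either of them may shut it down, the value of their game is confined in advance. If the maximizer collects $g_1$ by stopping, the minimizer pays $g_2$ by stopping, and ties count as the maximizer's stop, then the value must lie between $g_1$ and $\max\{g_1,g_2\}$. This is so however large the running rewards are and however the discount factor varies. We use this confinement to shorten the proof that such games have an equilibrium.

We begin with the existence results closest to ours. Games with control go back to Shapley \cite{Shapley}, and games with stopping to Dynkin \cite{Dynkin}. In continuous time, Pal and Saha \cite{PS} and Guo and Zheng \cite{GZ} treat countable-state games in which both players control and stop. In discrete time, Cavazos-Cadena and Hern\'andez-Hern\'andez \cite{CH} let one player control and the other stop. Ghosh and Mallikarjuna Rao \cite{GR} give both decisions to both players, with bounded rewards and a constant discount factor. Feng and Guo \cite{FG} allow state-dependent discounting and unbounded, unordered terminal rewards on a countable state space. Their main result, \cite[Theorem 4.2]{FG} together with the fixed-point statement \cite[Theorem 3.4(b)]{FG} on which it rests, is the theorem proved again here.

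The proofs in \cite{FG,GZ,PS} all construct the solution of the Shapley equation as a limit of iterates. In \cite{FG} this requires a weighted Banach space and a contraction estimate. In \cite{GZ,PS} the iterates increase, and the limit is moved inside the Shapley operator by weak compactness and an extended Fatou lemma. The three papers then convert the equation into inequalities case by case, invoke a measurable selection theorem, estimate each player's payoff up to a finite horizon, and let the horizon tend to infinity.

Our proof keeps the growth, compactness and continuity conditions of \cite{FG}, and uses their drift condition only through the convergence of one series. It has two steps. First, the operator is monotone and takes its values in the order interval described above, so the supremum of its subsolutions there is a fixed point. This requires no estimate, no iteration and no continuity of the operator. Second, for arbitrary strategies, the difference between the payoff and any fixed point is a series of one-step differences, whose signs can be read from the equation. This settles both players and uniqueness together, without a finite-horizon game. Apart from textbook analysis and probability, the only result quoted is the minimax theorem for a continuous function on a product of compact metric spaces.

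Both devices are classical. The first is the Knaster--Tarski argument \cite{Tarski}. Etessami et al.\ \cite{EPRY} view the values of finite Shapley games as Tarski fixed points, and the related Perron method is applied to double-obstacle problems in \cite{BS,CLM}. The second is a form of Dynkin's formula, known as a potential transformation \cite{BEGM}, as reward shaping \cite{LSG,NHR}, and as the performance difference lemma \cite{KL}. The same telescoping, in truncated form, underlies the verification in \cite{FG}. The deduction of uniqueness from verification is as in \cite{PS}. Our contribution is the observation that these two devices suffice for the whole theorem.

Section 2 describes the game. Section 3 states the assumptions and solves the constrained Shapley equation, and Section 4 completes the proof. The last two sections are not needed for the main theorem: Section 5 derives approximation results, and Section 6 gives an example.

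\section{Problem formulation}

The model, taken from \cite{FG}, consists of
\[
\{X,\ (A(x),B(x),x\in X),\ p,\ r,\ g_1,\ g_2,\ \alpha,\ D\}.
\]
The state space $X$ is countable, and the action sets $A(x)$ and $B(x)$ are nonempty Borel subsets of Borel spaces $A$ and $B$. Put $K:=\{(x,a,b):x\in X,\ a\in A(x),\ b\in B(x)\}$. The transition law $p$ is a stochastic kernel from $K$ to $X$, the running reward $r\colon K\to\mathbb R$ is measurable, and $g_1,g_2\colon X\to\mathbb R$ are the terminal rewards. No order between $g_1$ and $g_2$ is assumed. Finally, $\alpha\colon X\to(0,1)$ is the discount factor, $D\subset X$ is the set of failure states, and $D^c:=X\setminus D$.

Let $Z_t:=(X_0,A_0,B_0,\ldots,X_{t-1},A_{t-1},B_{t-1},X_t)$ be the history at time $t$. A policy $\pi^1$ of player 1 is a sequence of stochastic kernels $\pi^1_t(\cdot\mid Z_t)$ concentrated on $A(X_t)$. It is stationary if $\pi^1_t(\cdot\mid Z_t)=\varphi(\cdot\mid X_t)$ for a single kernel $\varphi$. Player 2's policies are defined in the same way. An initial state $x$ and two policies determine a law on the space of plays, with expectation $E=E_x^{\pi^1,\pi^2}$, under which $X_0=x$ and
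\begin{align}
&\text{given }Z_t,\text{ the pair }(A_t,B_t)\text{ has law }\pi^1_t(\cdot\mid Z_t)\otimes\pi^2_t(\cdot\mid Z_t),\tag{2.1}\\
&\text{given }(Z_t,A_t,B_t),\text{ the state }X_{t+1}\text{ has law }p(\cdot\mid X_t,A_t,B_t).\tag{2.2}
\end{align}

\begin{definition}
A strategy $s^k=(\pi^k,\theta^k)$ of player $k$ consists of a policy and a stopping time, possibly infinite, of the filtration $(\sigma(Z_t))_{t\geq0}$.
\end{definition}

For $C\subset X$, the entrance time $\sigma_C:=\inf\{t\geq0:X_t\in C\}$, with $\inf\varnothing=\infty$, is such a stopping time. The game ends at $\tau:=\theta^1\wedge\theta^2\wedge\sigma_D$. At each time $t\leq\tau$, player 2 pays player 1 the amount
\[
R_t:=\begin{cases}
r(X_t,A_t,B_t),&t<\tau\quad\text{(play continues)},\\
0,&t=\tau,\ X_t\in D\quad\text{(the system fails)},\\
g_1(X_t),&t=\tau=\theta^1,\ X_t\notin D\quad\text{(player 1 stops)},\\
g_2(X_t),&t=\tau=\theta^2<\theta^1,\ X_t\notin D\quad\text{(only player 2 stops)}.
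\end{cases}\tag{2.3}
\]
With $\beta_0:=1$ and $\beta_{t+1}:=\beta_t\alpha(X_t)$, the criterion is
\[
J(x,s^1,s^2):=E\sum_{t=0}^\infty\beta_tR_t\ind{t\leq\tau}.\tag{2.4}
\]
This is \cite[(2.6)]{FG} written as a single series.

\begin{definition}
The game has value $J$ if, for all $x\in D^c$,
\[
\sup_{s^1}\inf_{s^2}J(x,s^1,s^2)=\inf_{s^2}\sup_{s^1}J(x,s^1,s^2)=J(x).
\]
In that case, $(s^1_*,s^2_*)$ is an $\varepsilon$-Nash equilibrium if
\[
J(x,s^1,s^2_*)-\varepsilon\leq J(x)\leq J(x,s^1_*,s^2)+\varepsilon
\]
for all $x\in D^c$ and all $s^1,s^2$. It is a Nash equilibrium if this holds with $\varepsilon=0$.
\end{definition}

\section{Preliminaries}

In this section we state the assumptions and construct a solution of the constrained Shapley equation. Write $Pu(x,a,b):=\sum_{y\in X}u(y)p(y\mid x,a,b)$ and $\bar\alpha:=\sup_{x\in X}\alpha(x)$.

\begin{assumption}
There are a function $V\colon X\to[1,\infty)$ and a constant $c_0\geq0$ such that
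\begin{itemize}
\item[(a)] $|r(x,a,b)|$, $|g_1(x)|$ and $|g_2(x)|$ are at most $c_0V(x)$ for all $(x,a,b)\in K$;
\item[(b)] $\sum_{t\geq0}E_x^{\pi^1,\pi^2}[\beta_tV(X_t)]<\infty$ for each $x\in X$ and each pair of policies.
\end{itemize}
\end{assumption}

By (a) and (b), the series in (2.4) converges absolutely in $L^1$, so it may be integrated term by term.

\begin{assumption}
For all $x,y\in X$, the sets $A(x)$ and $B(x)$ are compact, and $r(x,\cdot,\cdot)$, $p(y\mid x,\cdot,\cdot)$ and $PV(x,\cdot,\cdot)$ are finite and continuous on $A(x)\times B(x)$.
\end{assumption}

\begin{remark}
Feng and Guo impose Assumptions 3.1(a) and 3.2 together with the drift condition
\[
PV(x,a,b)\leq mV(x)\ \text{ on }K,\qquad\text{where } m\geq1\text{ and }\kappa:=\bar\alpha m<1.\tag{3.1}
\]
By (2.2) and induction, (3.1) gives $E[\beta_tV(X_t)]\leq\kappa^tV(x)$, and hence Assumption 3.1(b). Their hypotheses therefore imply ours.
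\end{remark}

Let $M_V$ be the set of functions $u\colon X\to\mathbb R$ with $\|u\|_V:=\sup_x|u(x)|/V(x)<\infty$. For $u\in M_V$ and probability measures $\lambda$ on $A(x)$ and $\mu$ on $B(x)$, set
\[
\II u(x,\lambda,\mu):=\iint\bigl[r(x,a,b)+\alpha(x)Pu(x,a,b)\bigr]\lambda(da)\mu(db),\qquad
\II u(x):=\sup_\lambda\inf_\mu\II u(x,\lambda,\mu).
\]
We use the minimax theorem in the following form \cite{Fan,Glicksberg}: a zero-sum game with nonempty compact metric action sets and a continuous real payoff has a saddle point in mixed actions.

\begin{lemma}
Under Assumptions 3.1 and 3.2, for each $u\in M_V$ there are stationary policies $\pi^1_u,\pi^2_u$ such that, for all $x\in D^c$ and all $\lambda,\mu$,
\[
\II u\bigl(x,\lambda,\pi^2_u(\cdot\mid x)\bigr)\leq\II u(x)\leq\II u\bigl(x,\pi^1_u(\cdot\mid x),\mu\bigr).\tag{3.2}
\]
\end{lemma}

\begin{proof}
Fix $x\in X$. The tails of the series $PV(x,\cdot,\cdot)$ are continuous and decrease to zero, uniformly by Dini's theorem. Since $|u|\leq\|u\|_VV$, the series $Pu(x,\cdot,\cdot)$ also converges uniformly, so its sum is continuous. Choose a mixed saddle point of $r(x,\cdot,\cdot)+\alpha(x)Pu(x,\cdot,\cdot)$. As $X$ is countable, these choices define stochastic kernels.
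\end{proof}

The constrained Shapley equation is $u=\TT u$, where $\TT u:=0$ on $D$ and
\[
\TT u(x):=\max\bigl\{g_1(x),\min\{g_2(x),\II u(x)\}\bigr\},\qquad x\in D^c.\tag{3.3}
\]
Directly from the definitions, $u\leq v$ implies $\TT u\leq\TT v$, and $\TT$ maps $M_V$ into the order interval
\[
L:=\bigl\{u:\ u=0\text{ on }D,\quad g_1\leq u\leq\max\{g_1,g_2\}\text{ on }D^c\bigr\}\subset M_V.
\]

\begin{theorem}
Under Assumptions 3.1 and 3.2, $\TT$ has a fixed point $u^*\in L$.
\end{theorem}

\begin{proof}
The set $S:=\{v\in L:v\leq\TT v\}$ contains the least element of $L$. Let $u^*\in L$ be the pointwise supremum of $S$. Every $v\in S$ satisfies $v\leq\TT v\leq\TT u^*$, so $u^*\leq\TT u^*$. Applying $\TT$ to this inequality shows that $\TT u^*\in S$, so $\TT u^*\leq u^*$.
\end{proof}

\section{The existence of the value and equilibrium}

We now show that every fixed point is the value. We first record an identity that holds for arbitrary strategies.

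\begin{lemma}
Suppose that Assumptions 3.1 and 3.2 hold. Given $u\in M_V$ and strategies $s^1,s^2$, put
\[
Q_t:=\II u\bigl(X_t,\pi^1_t(\cdot\mid Z_t),\pi^2_t(\cdot\mid Z_t)\bigr)\ \text{ on }\{t<\tau\},\qquad Q_t:=R_t\ \text{ on }\{t=\tau\}.
\]
Then, for every $x\in X$,
\[
J(x,s^1,s^2)-u(x)=\sum_{t=0}^\infty E\bigl[\beta_t\bigl(Q_t-u(X_t)\bigr)\ind{t\leq\tau}\bigr].\tag{4.1}
\]
\end{lemma}

\begin{proof}
Let $y_t:=E[\beta_tu(X_t)\ind{t\leq\tau}]$. Then $y_0=u(x)$, and $\sum_t|y_t|<\infty$ by Assumption 3.1. The event $\{t+1\leq\tau\}=\{t<\tau\}$ and the factor $\beta_t$ are determined by $Z_t$. Hence conditioning by (2.2) and then (2.1) gives
\[
E[\beta_tR_t\ind{t<\tau}]+y_{t+1}
=E\bigl[\beta_t\bigl(r(X_t,A_t,B_t)+\alpha(X_t)u(X_{t+1})\bigr)\ind{t<\tau}\bigr]
=E[\beta_tQ_t\ind{t<\tau}],
\]
the integrands being integrable by Assumption 3.1. Add $E[\beta_tR_t\ind{t=\tau}]-y_t$ to both sides and sum over $t$. Since $\sum_t(y_{t+1}-y_t)=-u(x)$, the result is (4.1).
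\end{proof}

For $u\in M_V$, take any stationary policies $\pi^1_u,\pi^2_u$ satisfying (3.2), and define
\[
\begin{gathered}
D^1_u:=\{x\in D^c:u(x)\leq g_1(x)\},\qquad D^2_u:=\{x\in D^c:u(x)\geq g_2(x)\},\\
s^k_u:=(\pi^k_u,\sigma_{D^k_u}),\qquad k=1,2.
\end{gathered}\tag{4.2}
\]
We can now prove the main theorem.

\begin{theorem}
Suppose that Assumptions 3.1 and 3.2 hold, as they do under the hypotheses of \cite{FG}, and let $u^*$ be as in Theorem 3.4. Then:
\begin{itemize}
\item[(a)] The game has a value, and $J=u^*$ on $D^c$.
\item[(b)] The pair $(s^1_{u^*},s^2_{u^*})$ is a Nash equilibrium.
\item[(c)] The function $u^*$ is the only fixed point of $\TT$ in $M_V$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $u\in M_V$ be any fixed point of $\TT$. Then $u=0$ on $D$. By (3.3), the inequalities $u\leq\TT u$ and $u\geq\TT u$ on $D^c$ say, respectively, that
\begin{align}
&u\leq g_2\ \text{ and }\ u\leq\II u\quad\text{on }D^c\setminus D^1_u,\tag{4.3}\\
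&u\geq g_1\ \text{ on }D^c,\quad\text{and}\quad u\geq\II u\ \text{ on }D^c\setminus D^2_u.\tag{4.4}
\end{align}
Let one player $k$ use $s^k_u$ against an arbitrary strategy of the other. The sign of $Q_t-u(X_t)$ in the four cases of (2.3) is then as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Case at time $t$ & Player 1 uses $s^1_u$ & Player 2 uses $s^2_u$\\
\midrule
play continues & $\geq0$: $X_t\notin D^1_u$, (3.2), (4.3) & $\leq0$: $X_t\notin D^2_u$, (3.2), (4.4)\\
the system fails & $=0$ & $=0$\\
player 1 stops & $\geq0$: $X_t\in D^1_u$ & $\leq0$: (4.4)\\
only player 2 stops & $\geq0$: $X_t\notin D^1_u$, (4.3) & $\leq0$: $X_t\in D^2_u$\\
\bottomrule
\end{tabular}
\end{center}
Therefore (4.1) gives
\[
J(x,s^1,s^2_u)\leq u(x)\leq J(x,s^1_u,s^2)\qquad\text{for all }x\in D^c\text{ and all }s^1,s^2.
\]
Thus $\inf_{s^2}\sup_{s^1}J(x,s^1,s^2)\leq u(x)\leq\sup_{s^1}\inf_{s^2}J(x,s^1,s^2)$. A supremum of infima never exceeds the corresponding infimum of suprema, so $u$ is the value and $(s^1_u,s^2_u)$ is a Nash equilibrium. Taking $u=u^*$ proves (a) and (b). Every fixed point equals the value on $D^c$ and vanishes on $D$, which proves (c).
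\end{proof}

\begin{remark}
The strategies in (4.2) are those of \cite[(4.2)--(4.4)]{FG}. Hence (a) and (b) contain \cite[Theorem 4.2]{FG}, while (c) and the inclusion $u^*\in L$ contain \cite[Theorem 3.4(b)]{FG}. The minimax theorem quoted in Section 3 is itself a special case of Theorem 4.2: take a single state outside $D$, from which the system fails in one step, and let $g_1<\min r\leq\max r<g_2$ there.
\end{remark}

\section{Computation of the value and equilibrium}

This section recovers the convergence of value iteration and the $\varepsilon$-Nash equilibrium of \cite{FG}. Let $\hat u_0$ be the least element of $L$, which equals $g_1$ on $D^c$, and let $\hat u_{n+1}:=\TT\hat u_n$. Monotonicity gives $\hat u_n\leq\hat u_{n+1}\leq u^*$ for all $n$.

\subsection{Computation of the value}

The drift condition, with the usual contraction estimate, supplies a rate of convergence. The following statement completes \cite[Theorem 3.4(a)]{FG}.

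\begin{theorem}
Under Assumptions 3.1 and 3.2 and condition (3.1), $0\leq u^*-\hat u_n\leq2c_0\kappa^nV$ for all $n\geq0$.
\end{theorem}

\begin{proof}
If $u,v\in M_V$ and $u\leq v+cV$ with $c\geq0$, then $\II u\leq\II v+\kappa cV$ by (3.1), and so $\TT u\leq\TT v+\kappa cV$. Apply this $n$ times to $u^*\leq\hat u_0+2c_0V$.
\end{proof}

\subsection{Computation of an $\varepsilon$-Nash equilibrium}

\begin{theorem}
Suppose that Assumptions 3.1 and 3.2 hold and that $\bar\alpha<1$. Let $\varepsilon>0$ and $\delta:=(1-\bar\alpha)\varepsilon/4$.
\begin{itemize}
\item[(a)] If $g_2-g_1$ is bounded above on $D^c$, then $\hat u_{n+1}\leq\hat u_n+\delta$ for all large $n$.
\item[(b)] Suppose that $\hat u_{n+1}\leq\hat u_n+\delta$. Put $v:=\hat u_n$ and
\[
C^1:=\{x\in D^c:v(x)\leq g_1(x)+\varepsilon/4\},\qquad C^2:=\{x\in D^c:v(x)\geq g_2(x)-\varepsilon/4\}.
\]
Then the strategies $s^k_\varepsilon:=(\pi^k_v,\sigma_{C^k})$, $k=1,2$, form an $\varepsilon$-Nash equilibrium.
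\end{itemize}
\end{theorem}

\begin{proof}
(a) Since $\hat u_1\in L$, we have $\hat u_1\leq\hat u_0+c$ for some constant $c\geq0$. Also, $\TT(u+d)\leq\TT u+\bar\alpha d$ for every constant $d\geq0$. Induction gives $\hat u_{n+1}\leq\hat u_n+\bar\alpha^nc$.

(b) On $D^c\setminus C^1$ we have $g_1<v\leq\TT v$, so $v\leq g_2$ and $v\leq\II v$. On $D^c\setminus C^2$ we have $\min\{g_2,\II v\}\leq\TT v\leq v+\delta<g_2$, so $\II v\leq v+\delta$. Moreover, $v\in L$. Now apply Lemma 4.1 to $v$. In the four cases of (2.3), the difference $Q_t-v(X_t)$ is at least $0,\,0,\,-\varepsilon/4,\,0$, respectively, when player 1 uses $s^1_\varepsilon$. It is at most $\delta,\,0,\,0,\,\varepsilon/4$, respectively, when player 2 uses $s^2_\varepsilon$. The game ends at most once and $\beta_t\leq\bar\alpha^t$, so
\[
J(x,s^1_\varepsilon,s^2)\geq v(x)-\frac\varepsilon4,\qquad
J(x,s^1,s^2_\varepsilon)\leq v(x)+\frac{\delta}{1-\bar\alpha}+\frac\varepsilon4=v(x)+\frac\varepsilon2
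\]
for all $x\in D^c$ and all $s^1,s^2$. The value $J(x)$ lies between these two bounds, and they differ by less than $\varepsilon$.
\end{proof}

\begin{remark}
Theorem 5.3 of \cite{FG} uses the same strategies, and assumes that the action sets and $\{x\in D^c:g_1(x)\neq g_2(x)\}$ are finite. If the latter set is empty, then $\hat u_1=\hat u_0$. Otherwise their iteration stops when $\hat u_n\leq\hat u_{n-1}+(1-\bar\alpha)^2\varepsilon/6$, and one application of $\TT$ gives the hypothesis of (b). Their theorem is therefore a special case of Theorem 5.2.
\end{remark}

\section{A queueing game without uniform discounting}

We close with an example in which Theorem 4.2 applies although (3.1) fails. Let $X=\{0,1,2,\ldots\}$ count the tasks in a queue, let $D=\varnothing$, and let the action sets be finite. Suppose that at most one task arrives per period, so that $p(y\mid x,a,b)=0$ for $y>x+1$, and that $|r|$, $|g_1|$ and $|g_2|$ are at most $c_0(1+x)$ at state $x$. The transitions and rewards in \cite[Section 6]{FG} are of this kind. We take
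\[
\alpha(x):=\Bigl(\frac{x+1}{x+2}\Bigr)^3.
\]
Then $\bar\alpha=1$, so (3.1) fails for every weight.

\begin{proposition}
This game satisfies Assumptions 3.1 and 3.2 with $V(x)=1+x$. It therefore has a value and a Nash equilibrium.
\end{proposition}

\begin{proof}
Only Assumption 3.1(b) needs checking. Starting from $x$, we have $X_t\leq x+t$ almost surely. Since $\alpha$ is increasing,
\[
\beta_tV(X_t)\leq(x+t+1)\prod_{k=0}^{t-1}\alpha(x+k)=\frac{(x+1)^3}{(x+t+1)^2},
\]
and the right-hand side is summable in $t$.
\end{proof}

\begin{remark}
Suppose in addition that the queue grows by one in every period, that $r=0$, and that $g_2=-g_1=V$. Then $\TT^n0=0$ and $\TT^nV(x)=(x+1)^3/(x+n+1)^2$, so $\|\TT^nV-\TT^n0\|_V=1=\|V\|_V$ for every $n$. Thus the proof of Theorem 4.2 covers games in which no power of $\TT$ is a contraction on $M_V$.
\end{remark}

\end{document}
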